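# Minimax Estimation of Sparse Idiosyncratic Volatility Matrices from Many Days of Noisy High-Frequency Data with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a sparse, time-invariant idiosyncratic volatility matrix can be estimated from $p$ assets, $n$ days and $m$ synchronous noisy prices per day. We assume pervasive factors, bounded idiosyncratic spot volatility, sub-Gaussian noise, and unknown drifts with bounded daily $L^2$ norms. For matrices with at most $s$ nonzero entries per row, and under growth conditions that include $\log p\le n\le m^2\log p$, the minimax rate in the spectral norm is
$$
s\Big(\frac{\log p}{n\sqrt m}\Big)^{1/2}+s^{5/8}\Big(\frac{\log p}{nm^2}\Big)^{1/8}.
$$
Kim, Song and Wang (2020) obtain the first term from a concentration hypothesis. That term alone is attainable if and only if $n=O(s\log p)$. We also treat approximate sparsity and all $\ell_d$ operator norms, with a logarithmic gap at two values of $d$. In contrast to the one-day problem, the rate depends on $d$, and estimators that work pair by pair can be polynomially suboptimal even when the factors are known. Our upper bounds are attained by an estimator based on linear programming.

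## 1 Introduction

High-frequency prices allow the volatility of a single day to be estimated without a parametric model. Methods that cope with microstructure noise include the two-scale estimator (Zhang et al., 2005) and pre-averaging (Jacod et al., 2009; Christensen et al., 2010). With many assets, the usual procedure removes a few principal components and thresholds the remainder (Bickel and Levina, 2008; Fan et al., 2013; Aït-Sahalia and Xiu, 2017).

On a fixed time interval, the limits of thresholding are known. Building on Cai and Zhou (2012), Tao et al. (2013) found the minimax rate for a sparse volatility matrix under bounded drift. Their least favorable model has no drift, their rate is the same in every $\ell_d$ operator norm, and entrywise thresholding attains it.

In their work on the factor SV-Itô model, Kim, Song and Wang (2020), henceforth KSW, take the idiosyncratic matrix $\Gamma^s$ to be the same on every day and pool $n$ days to estimate it. Their Theorem 4.1 gives the one-day rate with $\sqrt m$ improved to at least $n\sqrt m$, apart from the cost of removing the factors. It rests on a concentration hypothesis, their (4.1). They regard this hypothesis as mild and attribute an error of order $m^{-1/2}$ to the drift. Recent multi-day theory also controls the high-frequency errors through a concentration assumption (Yuan et al., 2026).

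We ask how much pooling can achieve when only the size of the drift is restricted. Under Assumptions 1 and 2 below, all three features of the one-day theory fail.

1. **The drift limits pooling.** For $s$-sparse rows, it determines the spectral rate once $n\gg s\log p$. The sparsity then enters as $s^{5/8}$.
2. **The rate depends on the norm.** In the $\ell_d$ norm, the exponent of $s$ in the drift term is $\max\{1/d,\,1-1/d,\,5/8\}$.
3. **Working entry by entry is suboptimal.** If each entry is estimated from its own two assets and the true factors, the spectral error is at least linear in $s$, until it reaches constant order.

Several ingredients come from earlier work. Laurent and Shi (2020) studied the bias that drift causes in realized measures. Jacod and Reiß (2014) hid a change of volatility behind a nuisance component, in their case jumps. Our prior adapts the row-wise mixtures of Cai and Zhou (2012), and our drift comes from a noncanonical representation of Brownian motion in the sense of Lévy (see Jeulin and Yor, 1990). The estimator uses the window selection rule of Lepski (1990) and Goldenshluger and Nemirovski (1997). Bounding the spectral radius of a graph through an orientation of its edges appears in Hayes (2006).

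Section 2 describes the model. Section 3 constructs the estimator, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Section 6.

## 2 Factor-based Itô models with unknown drift

### 2.1 Notation

For a matrix $A$, let $\|A\|_d$ be its $\ell_d\to\ell_d$ operator norm, $1\le d\le\infty$. Let $\|A\|_F$ be its Frobenius norm, $\|A\|_{\max}$ its largest absolute entry, and $\|A\|_{\rm row}$ the largest Euclidean norm of a row. Matrix $O(\cdot)$ terms are entrywise, and $0^0=0$.

We fix $K\ge2$, $\delta\in[0,1)$ and a known number of factors $r$. Positive constants $c,C$ depend at most on $K,r,\delta,d$. All statements are for sufficiently large $m$ and $p$.

### 2.2 The model set-up

As in KSW, the log prices follow
$$
dX_t=\mu_t\,dt+L\,df_t+du_t,\qquad df_t=\sigma_t^\top dB_t,\qquad du_t=\vartheta_t^\top dW_t .
$$
Here $L$ is a nonrandom $p\times r$ matrix, $B$ and $W$ are independent Brownian motions for a filtration $(\mathcal F_t)$, and the coefficients are predictable. Put $\Sigma_t=\sigma_t^\top\sigma_t$ and $\bar\Psi=n^{-1}\int_0^n\Sigma_t\,dt$. We observe
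$$
Y_l=X_{t_l}+\varepsilon_l,\qquad t_l=l/m,\qquad l=0,\dots,N,\quad N=nm .
$$

For a sparsity level $\pi_p$, define
$$
\omega=\Big(\frac{\log p}{n\sqrt m}\Big)^{1/2},\qquad 
\rho=\Big(\frac{\log p}{nm^2}\Big)^{1/8},\qquad 
\lambda=\omega\vee\rho^{8/5},\qquad S=\pi_p\rho^{-\delta}.
$$
The rate of interest is
$$
R_d=\pi_p\,\omega^{1-\delta}+\rho\,S^{\kappa\vee\kappa_*},\qquad 
\kappa=\max\Big\{\frac1d,\,1-\frac1d\Big\},\qquad \kappa_*=\frac5{8-3\delta}.\tag{2.1}
$$

**Assumption 1.** The following hold almost surely.

(a) $\int_{k-1}^k\mu_{i,t}^2\,dt\le K$ for every asset $i$ and day $k$.

(b) $\|\vartheta_t^\top\vartheta_t\|_2\le K$, and $\int_{k-1}^k\vartheta_t^\top\vartheta_t\,dt=\Gamma^s$ for every $k$. The matrix $\Gamma^s$ is nonrandom and $\max_i\sum_j|\Gamma^s_{ij}|^\delta\le\pi_p$.

(c) $L^\top L=pI_r$, $\|L\|_{\max}\le K$, $\|\Sigma_t\|_2\le K\rho^{-1/2}$, and the eigenvalues of $\bar\Psi$ lie in $[1/K,K]$.

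(d) The vectors $\varepsilon_l$ are i.i.d. and independent of $\mathcal F_\infty$, with $\mathrm E e^{x\varepsilon_{l,i}}\le e^{Kx^2/2}$ for all real $x$.

Let $\mathcal P$ be the class of these models, and let $\mathcal P_b$ be the subclass with $|\mu_{i,t}|\le1$ for all $i,t$.

**Assumption 2.**

(a) $\log p\le n\le m^2\log p$.

(b) $R_2^2\log p\le1$.

(c) $2\le\pi_p\le\min\{p\lambda,\ p^{1/3}\lambda^\delta\}$.

**Remark 1.** Assumption 1 permits leverage and an unknown, dense noise covariance. When the diagonal of $\Gamma^s$ is bounded away from zero, the sparsity condition agrees with that of KSW up to constants. Assumption 2(b) plays the role of condition (14) in Tao et al. (2013). The inequality $\pi_p/p\le\lambda$ makes the cost of separating the factors negligible.

## 3 Idiosyncratic volatility matrix estimation

The estimator has one tuning constant $C_0$, which is sufficiently large in terms of $K$ and $r$. It does not use $\pi_p$, $\delta$ or $d$.

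**Step 1: pre-averaging at several scales.** For even $w$, let $N_w=N-w+2$ and
$$
Z_l=w^{-1/2}\Big(\sum_{a=w/2}^{w-1}Y_{l+a}-\sum_{a=0}^{w/2-1}Y_{l+a}\Big),\qquad 
Q_w=\frac1{N_w}\sum_{l=0}^{N_w-1}Z_lZ_l^\top .
$$
Let $\mathcal H$ consist of the windows $h=w/m$, $w\in\{2,4,8,\dots\}$, with $\rho^2\le h\le2(m^{-1/2}\wedge\rho^{8/5})$. For $h\in\mathcal H$, set
$$
\widehat\Gamma_h=\frac{4m}{w^2}(Q_{2w}-Q_w),\qquad \lambda_h=\rho^4h^{-3/2}.
$$
Obtain $\widetilde\Gamma_h$ from $\widehat\Gamma_h$ by setting its $r$ largest eigenvalues to zero.

**Step 2: a window for each entry.** For each $(i,j)$, form the closed intervals $\widetilde\Gamma_{h,ij}\pm2C_0\lambda_h$. Intersect them in increasing order of $h$ for as long as the intersection is nonempty. Let $\check\Gamma_{ij}$ be the midpoint of the last nonempty intersection.

**Step 3: joint pruning.** For each level $\tau=2^a\cdot8C_0\lambda$, $a=0,1,\dots$, put
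$$
\mathcal E_\tau=\{(i,j):\tau<|\check\Gamma_{ij}|\le2\tau\},\qquad v_\tau=(64C_0\rho/\tau)^{8/3}.
$$
If $\mathcal E_\tau$ is nonempty, minimize $z$ over nonnegative variables indexed by $\mathcal E_\tau$, subject to
$$
x_{ij}=x_{ji},\qquad x_{ij}+y_{ij}+y_{ji}\ge1,\qquad \sum_jx_{ij}\le z,\qquad \sum_jy_{ij}\le v_\tau .\tag{3.1}
$$
Keep the entries $\check\Gamma_{ij}$ with $x_{ij}\ge1/3$. Set every entry not kept at any level to zero, and clip the rest to $[-K,K]$. Call the result $\widehat\Gamma^s$.

In (3.1), the variable $y_{ij}$ attributes an apparent covariance to the drift of asset $i$. Each asset has a budget $v_\tau$ for such attributions.

**Theorem 3.1.** *Suppose that Assumption 2 holds and $\kappa\ne\kappa_*$. For every model in $\mathcal P$,*
$$
\Pr\big(\|\widehat\Gamma^s-\Gamma^s\|_d\le CR_d\big)\ge1-p^{-4},\qquad 
\mathrm E\|\widehat\Gamma^s-\Gamma^s\|_d^2\le CR_d^2 .
$$
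*If $\kappa=\kappa_*$, the same holds with $R_d\log S$ in place of $R_d$.*

**Remark 2.** At window $h$, the sampling error of an entry is of order $\lambda_h$. The drift can bias an entry by $\sqrt h$. However, one drift cannot be strongly correlated with many nearly independent returns, so the bias has the form $A+A^\top$ with $\|A\|_{\rm row}\le C\sqrt h$. On a support with $s$ entries per row, its spectral norm is $O(\sqrt{sh})$ rather than $O(s\sqrt h)$. Balancing $\sqrt{sh}$ against $s\lambda_h$ gives $s^{5/8}\rho$.

**Remark 3.** Suppose the bounds on $\Sigma_t$ and $\bar\Psi$ hold only outside an event of probability $\alpha$. Then the first conclusion holds with probability $1-p^{-4}-\alpha$. Indeed, we may set $\sigma_t$ to zero whenever its bound fails, and the proof uses the condition on $\bar\Psi$ only pathwise. This accommodates unbounded factor volatilities with exponential tails.

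## 4 Minimax lower bounds

**Theorem 4.1.** *Under Assumption 2, for every $1\le d\le\infty$,*
$$
\inf_{T}\sup_{\mathcal P}\ \Pr\big(\|T-\Gamma^s\|_d\ge cR_d\big)\ge1-2p^{-4},
$$
*where $T$ ranges over all estimators. The same holds over $\mathcal P_b$ if $\rho$ is replaced by $\rho(\log p)^{-3/8}$ in $S$ and in (2.1).*

The models in the proof have standard Gaussian noise and a constant idiosyncratic spot volatility matrix, with unit diagonal and eigenvalues in $[1/2,3/2]$. The loadings and the factor path may be revealed. The proof works for any independent factor process, including one with SV-Itô dynamics.

**Corollary 4.1.** *Under Assumption 2,*
$$
\inf_T\sup_{\mathcal P}\big(\mathrm E\|T-\Gamma^s\|_2^2\big)^{1/2}\asymp
\pi_p\Big(\frac{\log p}{n\sqrt m}\Big)^{\frac{1-\delta}2}
+\Big\{\pi_p^5\Big(\frac{\log p}{nm^2}\Big)^{1-\delta}\Big\}^{\frac1{8-3\delta}} .
$$
*This has the order of its first term if and only if $n=O(\pi_p\omega^{-\delta}\log p)$.*

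**Remark 4.** When $\pi_p/p\le\omega$, the spectral bound in Theorem 4.1 of KSW is $O_p(\pi_p\omega^{1-\delta})$. Beyond the threshold in Corollary 4.1, no estimator achieves this uniformly over $\mathcal P$. Their theorem is conditional on their hypothesis (4.1), so it is not contradicted. The conclusion is that a bound on the size of the drift cannot replace that hypothesis.

Call $T$ *pairwise* if each $T_{ij}$ is a function of the prices of assets $i$ and $j$, the true $L$, and the true factor path. This covers thresholding after exact removal of the factors, with any bivariate volatility estimator and with windows and thresholds chosen from the data of the pair. It does not cover procedures that share other information across pairs.

**Theorem 4.2.** *Under Assumption 2, every pairwise estimator satisfies*
$$
\sup_{\mathcal P}\big(\mathrm E\|T-\Gamma^s\|_2^2\big)^{1/2}\ge c\min\{1,\rho S\}.
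$$

**Remark 5.** Take $n=p=m$, $\pi_p=\log p$ and $\delta=1/2$, which satisfy Assumption 2. Up to logarithms, the conditional bound of KSW is $m^{-3/8}$, the minimax spectral rate is $m^{-3/13}$, and no pairwise estimator improves on $m^{-3/16}$.

## 5 Conclusion

Under Assumptions 1 and 2, we have determined how far pooling across days improves the estimation of a sparse idiosyncratic volatility matrix. Over long samples, the main obstacle is that drift can imitate or conceal covariation. Each drift can do so for only a limited number of pairs, and an optimal estimator exploits this jointly across assets.

Logarithmic gaps remain at the two norms with $\kappa=\kappa_*$ and for the smaller class $\mathcal P_b$. The lower bounds apply to any sampling framework that contains the regular synchronous design, but the upper bound is proved only for that design. Smoothness of the drifts, or a pricing restriction across assets, would define a smaller class in which faster rates may be possible.

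## 6 Proofs

### 6.1 Preliminaries

Let $\tau_*=\rho S^{-3/(8-3\delta)}$ and $\bar\tau=\tau_*\vee\omega$. Direct calculation gives
$$
\pi_p\tau_*^{-\delta}=(\rho/\tau_*)^{8/3},\qquad 
\pi_p\tau_*^{1-\delta}=\rho S^{\kappa_*},\qquad 
(\rho/\omega)^{8/3}=n/\log p.\tag{6.1}
$$
Hence $R_2/2\le\pi_p\bar\tau^{1-\delta}\le R_2\le1$. In particular $\rho^{8/3}\tau_*^{-5/3}\le1$, that is, $\tau_*\ge\rho^{8/5}$. Assumption 2 now gives
$$
p^{-1}\le\lambda\le\bar\tau\le\rho,\qquad m^{-1/2}\le\rho\le m^{-1/4},\qquad nm\le p^6,\tag{6.2}
$$
where the last inequality follows from $p^{-1}\le\lambda$.

The smallest element of $\mathcal H$ is at most $2\rho^2$, and the largest satisfies $\lambda_h\le\lambda$. For every $h=w/m\in\mathcal H$,
$$
\lambda/3\le\lambda_h\le\rho,\qquad h\le6\lambda_h,\qquad \pi_p/p\le3\lambda_h,\qquad w^2/m\le4.\tag{6.3}
$$

### 6.2 Proof of Theorem 3.1

The constants in the next two lemmas depend only on $K$ and $r$.

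**Lemma 6.1.** *With probability at least $1-p^{-4}$, for all $h\in\mathcal H$,*
$$
\widehat\Gamma_h=L\bar\Psi L^\top+\Gamma^s+L\Xi^\top+\Xi L^\top+A+A^\top+E,
$$
*where $\|\Xi\|_{\max}\le C\lambda_h^{1/2}$, $\|A\|_{\rm row}\le C\sqrt h$ and $\|E\|_{\max}\le C\lambda_h$.*

*Proof.* We analyze $Q_w$. The same argument applies to $Q_{2w}$.

Let $\phi_l$ equal $w^{-1/2}\min(a,w-a)$ on $(t_{l+a-1},t_{l+a}]$ for $1\le a<w$, and zero elsewhere. Then
$$
Z_l=LF_l+M_l+D_l+e_l,\qquad F_l=\int\phi_l\,df,\quad M_l=\int\phi_l\,du,\quad D_l=\int\phi_l\mu_t\,dt .
$$
The noise term $e_l$ has covariance $\eta=\mathrm{Cov}(\varepsilon_0)$ for every $w$. Put $\psi_w=(w^2+2)/12$. We have $\int\phi_l^2=\psi_w/m\le w^2/m$. Also $\sum_l\phi_l(t)^2\le\psi_w$, with equality on $[h,n-h]$. Write
$$
\langle\xi\rangle=\frac m{w^2N_w}\sum_l\xi_l,\qquad 
\mathcal G_l=\mathcal F_{t_l}\vee\sigma(\varepsilon_0,\dots,\varepsilon_{l-1}).
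$$

*Concentration.* Suppose that $\xi_l$ is $\mathcal G_{l+w}$-measurable, $\mathrm E[\xi_l\mid\mathcal G_l]=0$, and $\mathrm E[e^{|\xi_l|/b}\mid\mathcal G_l]\le2$. Each residue class modulo $w$ is a martingale difference sequence. Hölder's inequality across the classes gives
$$
\mathrm E\exp\Big(x\sum_l\xi_l\Big)\le\exp(Cb^2x^2wN),\qquad |x|\le(Cbw)^{-1}.
$$
Since $w\log p\le N$, with probability at least $1-2p^{-8}$,
$$
|\langle\xi\rangle|\le Cb\,\frac m{w^2}\sqrt{\frac{w\log p}N}=Cb\lambda_h.\tag{6.4}
$$
We use (6.4) for $O(p^2\log p)$ sequences in total.

Let $\zeta_{l,i}=\int_{t_l}^{t_{l+w-1}}\mu_{i,t}^2\,dt\le2K$. Then $D_{l,i}^2\le(w^2/m)\zeta_{l,i}\le C$. Given $\mathcal G_l$, the coordinates of $M_l$ and $e_l$ are sub-Gaussian with bounded variance proxy. Those of $F_l$ have variance proxy $C\rho^{-1/2}$.

*Terms without drift or factors.* Apply (6.4) to the entries of
$$
(M_l+e_l)(M_l+e_l)^\top-\eta-\int\phi_l^2\,\vartheta_t^\top\vartheta_t\,dt .
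$$
The end effects are $O(h)=O(\lambda_h)$, so
$$
\langle(M+e)(M+e)^\top\rangle=\frac m{w^2}\eta+\frac{\psi_w}{w^2}\Gamma^s+O(\lambda_h).
$$

*Drift terms.* Along each residue class, $\sum\zeta_{l,i}\le Kn$. Hence $\langle D_i^2\rangle\le Ch$ and $\langle DD^\top\rangle=O(\lambda_h)$. By (6.4) and the independence of the noise,
$$
\langle D(M+e)^\top\rangle=A^{(w)}+O(\lambda_h),\qquad 
A^{(w)}=\big\langle\mathrm E[D_lM_l^\top\mid\mathcal G_l]\big\rangle .
$$
For every unit vector $x$, Assumption 1(b) gives $\mathrm E[(x^\top M_l)^2\mid\mathcal G_l]\le Kw^2/m$. By the Cauchy–Schwarz inequality, row $i$ of $A^{(w)}$ therefore has squared norm at most
$$
\frac K{N_w}\sum_l\mathrm E[\zeta_{l,i}\mid\mathcal G_l].
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$
\exp\Big\{\frac1{4K}\sum\big(\mathrm E[\zeta_{l,i}\mid\mathcal G_l]-2\zeta_{l,i}\big)\Big\}
$$
is a supermartingale along each residue class. Apply Markov's inequality and a union bound over assets, windows and classes, using (6.2). Outside an event of probability $p^{-5}$, every class satisfies
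$$
\sum\mathrm E[\zeta_{l,i}\mid\mathcal G_l]\le2Kn+C\log p\le Cn.
$$
Thus $\|A^{(w)}\|_{\rm row}^2\le Cwn/N=Ch$.

*Factor terms.* We have $\rho^{-1/2}\lambda_h\le\lambda_h^{1/2}$, and $f$ and $u$ are orthogonal martingales. So (6.4) gives
$$
\langle FF^\top\rangle=\frac{\psi_w}{w^2}\bar\Psi+O(\lambda_h^{1/2}),\qquad 
\langle(M+e)F^\top\rangle=O(\lambda_h^{1/2}).
$$
The Cauchy–Schwarz inequality then gives $\langle DF^\top\rangle=O(\sqrt h)=O(\lambda_h^{1/2})$. These three errors enter in the form $L\Xi^\top+\Xi L^\top$.

Finally, $\eta$ cancels in $Q_{2w}-Q_w$, and $4(\psi_{2w}-\psi_w)/w^2=1$. ∎

We work on the event of Lemma 6.1 until the last paragraph of this subsection.

**Lemma 6.2.** *For $C_0$ large enough and all $h\in\mathcal H$,*
$$
\widetilde\Gamma_h=\Gamma^s+A_h+A_h^\top+E_h,\qquad 
\|A_h\|_{\rm row}\le C_0\sqrt h,\qquad \|E_h\|_{\max}\le C_0\lambda_h .
$$

*Proof.* Put $\Phi=L\bar\Psi L^\top$, $P=LL^\top/p$ and $\Delta=\widehat\Gamma_h-\Phi$. Since $\|\Gamma^s\|_\infty\le K\pi_p$,
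$$
\varpi:=\|\Delta\|_\infty/p\le C\lambda_h^{1/2}=o(1).
$$
Take the circle with diameter $[p/(2K),2Kp]$. It encloses the nonzero eigenvalues of $\Phi$. By Weyl's inequality, it encloses exactly the $r$ largest eigenvalues of $\widehat\Gamma_h$. On this circle,
$$
H(z):=(zI-\Phi)^{-1}=z^{-1}I+H_1(z),\qquad 
H_1(z)=p^{-1}L\{(zI_r-p\bar\Psi)^{-1}-z^{-1}I_r\}L^\top .
$$
Thus $\|H_1\|_{\max}\le Cp^{-2}$ and $\|H\|_1=\|H\|_\infty\le C/p$. The resolvent expansion gives
$$
\widehat\Gamma_h-\widetilde\Gamma_h=\sum_{a\ge0}\frac1{2\pi\mathrm i}\oint zH(\Delta H)^a\,dz .
$$
The terms $a=0$ and $a=1$ are $\Phi$ and $\Delta-(I-P)\Delta(I-P)$. For $a\ge2$,
$$
H(\Delta H)^a=z^{-a-1}\Delta^a+\sum_{b=0}^a(\Delta/z)^bH_1(\Delta H)^{a-b}.
$$
The first summand contributes nothing, because the origin is outside the circle. The sum has max norm at most $C(a+1)p^{-2}(C\varpi)^a$. Therefore
$$
\widetilde\Gamma_h=(I-P)\Delta(I-P)+O(\varpi^2),\qquad\varpi^2\le C\lambda_h.
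$$

The projection $I-P$ annihilates the terms containing $\Xi$. Since $\|P\|_{\max}\le C/p$, it changes $\Gamma^s$ by $O(\pi_p/p)$ and increases $\|E\|_{\max}$ by at most a constant factor. Finally, $A_h=(I-P)A(I-P)$ satisfies $\|A_h\|_{\rm row}\le\|I-P\|_\infty\|A\|_{\rm row}\le C\sqrt h$. ∎

Call a symmetric set of index pairs *$v$-orientable* if it is contained in $\mathcal O\cup\mathcal O^\top$ for some set $\mathcal O$ with at most $v$ elements in each row. The parameters $v$ add under unions, and a $v$-orientable set with $v<1$ is empty.

**Lemma 6.3.** *For $\tau\ge4C_0\lambda$, the set $\{(i,j):|\check\Gamma_{ij}-\Gamma^s_{ij}|>\tau\}$ is $(32C_0\rho/\tau)^{8/3}$-orientable.*

*Proof.* The estimate $\check\Gamma_{ij}$ lies in the interval of the smallest window. Its error is therefore at most $(3+2\sqrt2)C_0\rho$, and we may assume $\tau\le6C_0\rho$.

Let $h$ be the smallest window with $4C_0\lambda_h\le\tau$. Then $\lambda_h\ge\tau/(17C_0)$. This follows from minimality if $h\ne\min\mathcal H$, and from $\lambda_h\ge2^{-3/2}\rho$ otherwise. Define
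$$
\mathcal O=\{(i,j):|A_{h',ij}|>C_0\lambda_{h'}/2\text{ for some }h'\in\mathcal H,\ h'\le h\}.
$$
By Lemma 6.2, the number of elements in a row of $\mathcal O$ is at most
$$
\sum_{h'\le h}\frac{4h'}{\lambda_{h'}^2}\le\frac{5h^4}{\rho^8}=5(\rho/\lambda_h)^{8/3}\le(32C_0\rho/\tau)^{8/3}.
$$
If $(i,j)\notin\mathcal O\cup\mathcal O^\top$, every interval with $h'\le h$ contains $\Gamma^s_{ij}$. Then $\check\Gamma_{ij}$ and $\Gamma^s_{ij}$ both lie in the interval at $h$, whose length is $4C_0\lambda_h\le\tau$. ∎

*Completion of the proof.* A pair in $\mathcal E_\tau$ has either $|\Gamma^s_{ij}|>\tau/2$ or $|\check\Gamma_{ij}-\Gamma^s_{ij}|>\tau/2$. By sparsity and Lemma 6.3, program (3.1) has a feasible zero–one point with $z\le2\pi_p\tau^{-\delta}$. So at most $6\pi_p\tau^{-\delta}$ entries per row are kept at level $\tau$. A discarded pair has $y_{ij}\vee y_{ji}\ge1/3$, so the discarded pairs at this level form a $3v_\tau$-orientable set.

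Now let $\Delta$ be the estimation error before clipping. For $\tau=2^a\cdot8C_0\lambda$, $a\in\mathbb Z$, put $\mathcal D_\tau=\{(i,j):\tau<|\Delta_{ij}|\le2\tau\}$. This symmetric set has two properties.

- It has at most $C\pi_p\tau^{-\delta}$ elements per row. Indeed, each of its pairs either has $|\Gamma^s_{ij}|>\tau/2$ or is kept at level $\tau/2$, $\tau$ or $2\tau$.
- For $a\ge1$, it is $C(\rho/\tau)^{8/3}$-orientable. Indeed, each of its pairs either has $|\check\Gamma_{ij}-\Gamma^s_{ij}|>\tau/2$ or is discarded at a level at least $\tau/2$, and the budgets decrease geometrically. In particular, $\mathcal D_\tau$ is empty for $\tau>C\rho$.

By the Riesz–Thorin theorem, a zero–one matrix with row sums at most $v\wedge s$ and column sums at most $s$ has $\ell_d$ norm at most $s^\kappa v^{1-\kappa}$. The same bound holds for its transpose. Apply this to $\mathcal O\cap\mathcal D_\tau$, where $\mathcal O$ orients $\mathcal D_\tau$. Clipping does not increase any absolute entry of the error, so
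$$
\|\widehat\Gamma^s-\Gamma^s\|_d\le C\sum_{\tau\le16C_0\bar\tau}\pi_p\tau^{1-\delta}
+C\sum_{16C_0\bar\tau<\tau\le C\rho}\tau(\pi_p\tau^{-\delta})^\kappa(\rho/\tau)^{8(1-\kappa)/3}.
$$

The first sum is at most $C\pi_p\bar\tau^{1-\delta}\le CR_2\le CR_d$. The summand of the second is
$$
\rho S^\kappa(\tau/\rho)^\beta,\qquad \beta=(8-3\delta)(\kappa-\kappa_*)/3 .
$$
If $\beta>0$, that sum is at most $C\rho S^\kappa$. If $\beta<0$, it is at most $C\rho S^\kappa(\tau_*/\rho)^\beta=C\rho S^{\kappa_*}$. If $\beta=0$, it has $O(\log S)$ equal terms. This proves the probability bound.

Off the event of Lemma 6.1, the error is at most $2Kp$. This contributes at most $4K^2p^{-2}\le CR_d^2$ to the mean squared error. ∎

### 6.3 A drift that conceals covariation

Let $W,W'$ be independent two-sided scalar Brownian motions that vanish at time zero. For $h>0$, define
$$
V_t=-\frac2h\int_{-\infty}^te^{-(t-y)/h}\Big\{\cos\frac{t-y}h\,dW_y+\sin\frac{t-y}h\,dW'_y\Big\},\qquad 
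\widetilde W_t=W_t+\int_0^tV_y\,dy .
$$
Let $\bar V_t$ and $U_t$ be the conditional expectations of $V_t$ and $\widetilde W_t$ given $(W_y)_{y\ge0}$. Both are adapted. With $g(x)=e^{-x}\sin x$, we have $g'(0)=1$ and $g''(x)=-2e^{-x}\cos x$. Hence
$$
U_t=W_t+\int_0^t\bar V_y\,dy=\int_0^tg'\Big(\frac{t-y}h\Big)dW_y.\tag{6.5}
$$

**Lemma 6.4.**

*(a) $(\widetilde W_t)_{t\ge0}$ has the law of a standard Brownian motion.*

*(b) The matrix $\Omega_1=(\mathrm{Cov}(\widetilde W_{t_l},W_{t_{l'}}))_{0\le l,l'\le N}$ satisfies $\|\Omega_1\|_F^2\le4nm^2h^3$. If $mh\ge1$, the same bound holds for $\Omega_2=(\mathrm{Cov}(U_{t_l},U_{t_{l'}}))$.*

*(c) If $0<\alpha^2\le h/8$, then $\Pr(\alpha^2\int_{k-1}^kV_t^2\,dt\ge1)\le e^{-1/(32\alpha^2)}$, and likewise for $\bar V$. Moreover,*
$$
\Pr\Big(\sup_{0\le t\le n}|\alpha V_t|\ge1\Big)\le C(1+n/h)e^{-ch/\alpha^2}.
$$

*Proof.* (a) The process $V$ is stationary, with covariance function $\chi(t)=2h^{-1}e^{-|t|/h}\cos(t/h)$. Its kernel against $dW_y$ is $-\chi(t-y)$. For a step function $\phi$,
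$$
\mathrm{Var}\int\phi\,d\widetilde W=\int\phi^2+2\iint_{y<t}\phi(t)\phi(y)\{\chi(t-y)-\chi(t-y)\}\,dy\,dt=\int\phi^2 .
$$

(b) By (6.5),
$$
\mathrm{Cov}(\widetilde W_t,W_y)=\mathrm{Cov}(U_t,W_y)=h\{g(t/h)-g((t-y)_+/h)\}.
$$
Since $\sum_{l\ge0}g(l/(mh))^2\le mh/2$, we get $\|\Omega_1\|_F^2\le2(N+1)mh^3$. Similarly, $|\mathrm{Cov}(U_t,U_y)|\le he^{-|t-y|/h}$ gives $\|\Omega_2\|_F^2\le(N+1)h^2(1+mh)$.

(c) As a Gaussian element of $L^2[k-1,k]$, the process $\alpha V$ has mean squared norm $2\alpha^2/h\le1/4$. Its covariance operator has norm at most $\alpha^2\int|\chi|\le4\alpha^2$. Gaussian concentration of the norm gives the first bound. The covariance operator of $\bar V$ is dominated by that of $V$, so the same argument applies to it.

For the last bound, $\sqrt h\,V_{ht}$ is a continuous stationary Gaussian process whose law does not depend on $h$. Apply the Borell–TIS inequality on unit intervals. ∎

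Thus $\widetilde W$ and $W$ have instantaneous correlation one, while their covariance at any two times is $O(h)$.

### 6.4 Proof of Theorem 4.1

Fix any admissible $L$ and $f$, independent of everything constructed below, and subtract $Lf$ from the data. The remaining price processes start at zero, and $\varepsilon_l\sim N(0,I_p)$. We use the Gaussian identity
$$
\int\frac{\varphi_{I+\Delta}\,\varphi_{I+\Delta'}}{\varphi_I}=\det(I-\Delta\Delta')^{-1/2},\qquad \|\Delta\|_2,\|\Delta'\|_2\le\tfrac12,\tag{6.6}
$$
where $\varphi_\Omega$ is the $N(0,\Omega)$ density.

**Proposition 6.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose $nm\le p^6$. Let $1\le v\le s\le p^{2/5}$ be integers, and let $\tau\in(0,1]$ satisfy*
$$
s\tau^\delta\le\pi_p-1,\qquad sv\tau^2\log p\le1,\qquad \tau\le\omega\vee(v^{-3/8}\rho).
$$
*For every estimator $T$, some model in $\mathcal P$ has*
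$$
\Pr\big(\|T-\Gamma^s\|_d\ge c_0\tau s^\kappa v^{1-\kappa}/4\big)\ge1-2p^{-4}.
$$
*If the last condition on $\tau$ holds with $\rho(\log p)^{-3/8}$ in place of $\rho$, the model can be chosen in $\mathcal P_b$.*

*Proof.* Transposition exchanges conjugate values of $d$, so we may assume $d\le2$ and $\kappa=1/d$. Put $\theta=c_0\tau$, $q=\lfloor p/(2s)\rfloor$ and $p_1=sq\ge p/3$. Choose disjoint sets of assets $\mathcal I,\mathcal J$ of sizes $p_1$ and $vq$.

*The prior.* Let $G$ be an $s\times v$ array of independent uniform $q\times q$ permutation matrices. Its row sums are $v$ and its column sums are $s$, so $\|G\|_2\le\sqrt{sv}$.

Distinct rows in the same block row are orthogonal. Rows in different block rows have a $\mathrm{Binomial}(v,1/q)$ inner product, whose second moment is at most $2v/q$. Hence
$$
\mathrm E\|GG^\top\|_F^2\le p_1(v^2+2sv)\le3p_1sv .
$$
Condition $G$ on the event $\|GG^\top\|_F^2\le6p_1sv$, which has probability at least $1/2$. Independently draw $\gamma$ uniformly from $\{-1,1\}^{p_1}$, and set $\Theta=\theta\,\mathrm{Diag}(\gamma)G$. Then $\|\Theta\|_2\le1/2$.

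*The prices.* For each $j\in\mathcal J$, construct $\widetilde W_j$ from $W_j$ as in Section 6.3, independently over $j$, with
$$
h=\{\rho^8/(24\theta^2)\}^{1/3}.
$$
If $\tau\le\omega$, take $\widetilde W_j=W_j$ instead, so that there is no drift. Assets outside $\mathcal I$ follow their own Brownian motions $W_j$. The assets in $\mathcal I$ follow
$$
(I-\Theta\Theta^\top)^{1/2}W_{\mathcal I}+\Theta\widetilde W_{\mathcal J}.
$$
The spot volatility matrix is constant. It equals the identity, except for the blocks $\Gamma^s_{\mathcal I\mathcal J}=\Theta$ and $\Gamma^s_{\mathcal J\mathcal I}=\Theta^\top$. Thus Assumption 1(b) holds.

When there is a drift, each of its nonzero coordinates has the law of $\alpha V$ with $\alpha^2=v\theta^2$. We have
$$
\alpha^2\log p\le c_0^2,\qquad \alpha^2/h=24^{1/3}v(\theta/\rho)^{8/3}\le3c_0^{8/3}.
$$
Switch each drift off permanently when its squared integral within a day first reaches one. The resulting model is in $\mathcal P$ and has the same $\Gamma^s$. By Lemma 6.4(c), the data change with probability at most $p^{-4}$ if $c_0$ is small.

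Under the stronger condition on $\tau$, we have $\alpha^2/h\le3c_0^{8/3}/\log p$. We then switch a drift off as soon as its modulus is at least one. Since $1/h\le3p^4$, Lemma 6.4(c) gives the same probability bound, and the model is in $\mathcal P_b$.

It remains to treat the unstopped Gaussian laws $P_\Theta$. Let $P_0$ correspond to $\Theta=0$.

*The likelihood.* Put $\Omega_0=I+(t_l\wedge t_{l'})_{l,l'}$. By Lemma 6.4(a), the observation vectors of the assets in $\mathcal I$ are independent, each with covariance $\Omega_0$. The same holds for $\mathcal J$. The cross-covariance between the two groups is $\Theta\otimes\Omega_1$.

Let $\varsigma_a$ be the singular values of $\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}$. They are canonical correlations, so they lie in $[0,1]$. A linear change of variables that does not depend on $\Theta$ turns the data of the two groups into independent Gaussian vectors with covariances
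$$
\begin{pmatrix}I&\varsigma_a\Theta\\ \varsigma_a\Theta^\top&I\end{pmatrix}.
$$

We claim that
$$
\theta^2\sum_a\varsigma_a^2\le\tfrac16\log p.\tag{6.7}
$$
With drift, $\sum_a\varsigma_a^2\le\|\Omega_1\|_F^2\le4nm^2h^3$, and (6.7) follows from the choice of $h$. Without drift, the nonzero singular values are $\nu_a/(1+\nu_a)$, where
$$
\nu_a=\Big\{4m\sin^2\frac{(2a-1)\pi}{4N+2}\Big\}^{-1}\le\frac{Cn^2m}{a^2},\qquad 1\le a\le N,
$$
are the nonzero eigenvalues of $(t_l\wedge t_{l'})$. So $\sum_a\varsigma_a^2\le Cn\sqrt m$, and (6.7) follows from $\theta\le c_0\omega$.

Let $\Theta,\Theta'$ come from the same $\gamma$ and from independent copies $G,G'$. Then $\Theta^\top\Theta'=\theta^2G^\top G'$, and
$$
\|G^\top G'\|_F^2\le\|GG^\top\|_F\|G'G'^\top\|_F\le6p_1sv .
$$
For $\|A\|_2\le1/2$, the power series gives $-\log\det(I-A)\le\mathrm{Tr}\,A+\|A\|_F^2$. By (6.6) and (6.7),
$$
\int\frac{dP_\Theta\,dP_{\Theta'}}{dP_0}=\prod_a\det(I-\varsigma_a^2\Theta^\top\Theta')^{-1}
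\le\exp\Big\{\frac{\log p}6\,\mathrm{Tr}(G^\top G')+c_0^2p_1\Big\}.
$$

Before conditioning, $\mathrm{Tr}(G^\top G')$ is the sum of the fixed-point counts of $sv$ independent uniform permutations. Each count has generating function $\sum_{a\le q}(z-1)^a/a!\le e^{z-1}$ for $z\ge1$. Conditioning costs a factor of at most four. The mixture $\bar P_\gamma$ of $P_\Theta$ over $G$ therefore satisfies
$$
\int\frac{(d\bar P_\gamma)^2}{dP_0}\le4\exp\{svp^{1/6}+c_0^2p_1\}\le4e^{p_1/16},\tag{6.8}
$$
because $vp^{1/6}\le p^{17/30}=o(q)$.

*The loss.* For $i\in\mathcal I$, let $\hat\gamma_i\in\{-1,1\}$ be the sign of $\sum_{j\in\mathcal J}T_{ij}$. Let $\mathcal A_\gamma$ be the event that $\hat\gamma$ and $\gamma$ differ in at most $p_1/4$ places. By Hoeffding's inequality, the average of $P_0(\mathcal A_\gamma)$ over $\gamma$ is at most $e^{-p_1/8}$. By (6.8) and the Cauchy–Schwarz inequality, the average of $\bar P_\gamma(\mathcal A_\gamma)$ is at most $2e^{-p_1/32}\le p^{-4}$.

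Thus some $(\gamma,G)$ has $P_\Theta(\mathcal A_\gamma)\le p^{-4}$. Since $\Theta\mathbf 1=\theta v\gamma$, outside $\mathcal A_\gamma$ we have
$$
\|T-\Gamma^s\|_d\ge\frac{\|(T-\Gamma^s)\mathbf 1_{\mathcal J}\|_d}{(vq)^{1/d}}
\ge\theta v\Big(\frac s{4v}\Big)^{1/d}\ge\frac14\theta s^\kappa v^{1-\kappa}.
$$
Adding the probability of switching off a drift completes the proof. ∎

*Completion of the proof.* Apply Proposition 6.1 with $s=\lfloor(\pi_p-1)\tau^{-\delta}\rfloor\ge\pi_p\tau^{-\delta}/4$ and two choices of $(\tau,v)$. For both, $s\le\pi_p\lambda^{-\delta}\le p^{1/3}$.

- Take $\tau=\bar\tau$ and $v=s$. Then $sv\tau^2\le R_2^2$. If $\bar\tau=\tau_*$, (6.1) gives $\tau\le v^{-3/8}\rho$, and otherwise $\tau=\omega$. The resulting bound is $c\pi_p\bar\tau^{1-\delta}\ge cR_2/2$.
- Take $\tau=\rho$ and $v=1$. Then $sv\tau^2\le\rho^2S\le R_2^2$. The resulting bound is $c\rho S^\kappa$.

Since $R_d\le R_2+\rho S^\kappa$, the assertion for $\mathcal P$ follows.

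For $\mathcal P_b$, repeat both choices with $\rho(\log p)^{-3/8}$ in place of $\rho$. This does not increase $R_2$, and it leaves $s\le p^{1/3}\log p\le p^{2/5}$. So the proposition still applies. ∎

### 6.5 Proof of Corollary 4.1

For $d=2$ we have $\kappa=1/2<\kappa_*$. Theorems 3.1 and 4.1 give the rate $R_2$, which is the displayed expression. It has the order of $\pi_p\omega^{1-\delta}$ exactly when $\tau_*=O(\omega)$. The claim follows because, by (6.1),
$$
(\tau_*/\omega)^{8/3-\delta}=\frac n{\pi_p\omega^{-\delta}\log p}.\qquad ∎
$$

### 6.6 Proof of Theorem 4.2

Use the factors and noise of Section 6.4. Split the assets into sets $\mathcal I,\mathcal J$, each of size at least $p/3$. For a small constant $c_1$, set
$$
h=\rho^2,\qquad \theta=c_1\rho,\qquad s=\big\lfloor\min\{(\pi_p-1)\rho^{-\delta},\rho^{-1}\}\big\rfloor\le p^{1/3}.
$$

*Two laws for a pair.* Let $P$ and $Q$ be the laws of the noisy observations of
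$$
\big(\sqrt{1-\theta^2}\,W_i+\theta W_j,\ W_j\big)\quad\text{and}\quad
\big(\sqrt{1-\theta^2}\,W_i+\theta(W_j-U_j),\ W_j\big),
$$
where $U_j$ is built from $W_j$ by (6.5). The first pair has covolatility $\theta$. The second has covolatility zero, because $W_j-U_j$ is absolutely continuous.

Let $\Omega_P,\Omega_Q\succeq I$ be the two covariance matrices. The nonzero blocks of $\Omega_P-\Omega_Q$ are $\theta\Omega_1$, its transpose, and $\theta^2(\Omega_1+\Omega_1^\top-\Omega_2)$. Since $mh\ge1$, Lemma 6.4(b) gives
$$
\|\Omega_P-\Omega_Q\|_F^2\le C\theta^2nm^2h^3=Cc_1^2\log p .
$$

The process $U_j$ is a conditional expectation of a Brownian motion. A linear functional of $U_j$ therefore has no larger variance than the same functional of $W_i$. So the standard deviations of any nonzero linear statistic under $P$ and $Q$ have ratio in $[1-2\theta,1+2\theta]$. It follows that $\Delta=\Omega_Q^{-1/2}\Omega_P\Omega_Q^{-1/2}-I$ has $\|\Delta\|_2\le1/2$. By (6.6), for small $c_1$,
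$$
\int\frac{(dP)^2}{dQ}\le e^{\|\Delta\|_F^2}\le p^{1/3}.\tag{6.9}
$$
Adjoining the independent factor path does not change (6.9).

*Models with many spurious entries.* Let $\mathcal R^2$ be the maximal mean squared spectral error of $T$ over $\mathcal P$. Suppose that $\mathcal R\le s\theta/16$.

Fix $j\in\mathcal J$. Let every asset $i\in\mathcal I$ follow $\sqrt{1-\theta^2}\,W_i+\theta(W_j-U_j)$, and let the other assets follow their own Brownian motions. Then $\Gamma^s$ is diagonal, and every pair $(i,j)$ with $i\in\mathcal I$ has law $Q$.

We have $\theta^2/h=c_1^2$ and $\theta^2\log p\le c_1^2$. By Lemma 6.4(c), switching off the drift as before yields a model in $\mathcal P$ and changes the data with probability at most $p^{-4}$. In that model $\sum_{i\in\mathcal I}T_{ij}^2\le\|T-\Gamma^s\|_2^2$. Hence
$$
\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathrm E_Q(T_{ij}^2\wedge1)\le\frac{3\mathcal R^2}p+p^{-4}.
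$$
By (6.9) and the Cauchy–Schwarz inequality, the average of $\mathrm E_P(|T_{ij}|\wedge1)$ over $\mathcal I\times\mathcal J$ is at most
$$
\sqrt3\,\mathcal Rp^{-1/3}+p^{-11/6}\le\theta/8 .
$$
Averaging over subsets, we find $\mathcal I_0\subset\mathcal I$ and $\mathcal J_0\subset\mathcal J$, each of size $s$, on which the corresponding average is also at most $\theta/8$.

*A model with genuine entries.* Take zero drift and the constant spot volatility matrix
$$
\Gamma^s=I+\theta(\mathbf 1_{\mathcal I_0}\mathbf 1_{\mathcal J_0}^\top+\mathbf 1_{\mathcal J_0}\mathbf 1_{\mathcal I_0}^\top).
$$
Since $s\theta\le c_1$ and $1+s\theta^\delta\le\pi_p$, this model is in $\mathcal P$. Every pair in $\mathcal I_0\times\mathcal J_0$ has law $P$.

By Markov's inequality, with probability at least $3/4$ the average of $|T_{ij}|\wedge1$ over this block is at most $\theta/2$. On that event, either some entry of the block has $|T_{ij}|>1$, or
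$$
s^{-1}\mathbf 1_{\mathcal I_0}^\top(\Gamma^s-T)\mathbf 1_{\mathcal J_0}\ge s\theta/2 .
$$
In both cases $\|T-\Gamma^s\|_2\ge s\theta/2$. Thus $\mathcal R\ge\sqrt3\,s\theta/4$, which contradicts our supposition. Therefore $\mathcal R>s\theta/16\ge c\min\{1,\rho S\}$. ∎
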